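# A Short Regret Proof for Online Performative Decision Making with Latent Distribution States

Claude

*Autonomous unpublished manuscript*

When decisions change the population they serve, learning must take place along one trajectory that cannot be restarted. Chen and Hanasusanto (2026) proved a high-probability regret bound for a finite-grid optimistic algorithm in this setting. We give a short, self-contained proof of their theorem, for the same algorithm and with the same bound. The planning argument follows one quantity, the difference between the planner's values at the benchmark state and at the observed state. One Gaussian integral and one ridge identity validate all the confidence sets. The eigenvalues of one matrix per epoch control the cumulative confidence widths. The proof also shows that the algorithm's pruning step can be omitted, with no change in the bound, if its Lipschitz majorant is replaced by a Lipschitz minorant.

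*Key words:* performative decision making; online learning; latent states; regret; optimism; recoverability

## 1. Introduction

Prices, routing advice, and health interventions alter the populations on which later decisions are made. Chen and Hanasusanto (2026), hereafter CH, model such a population by a latent statistic that is observed through samples. The statistic has unknown rewards and dynamics, both linear in known features. Their algorithm, Recoverable-Core Latent UCB, lists the plausible one-step outcomes at each grid state, discards those that cannot be imitated from other states, and plans optimistically with the rest. Their main result, Theorem 1, bounds its regret.

**Informal main result.** We reprove that theorem from the inequality

$$\mathrm{Reg}(H)\ \lesssim\ \text{number of epochs}+\text{total one-step forecast error}+\text{grid cost}.$$

The original proof passes through eleven auxiliary statements. Ours has four, and imports only Hoeffding's lemma and Ville's inequality. It keeps CH's strategy of optimism within epochs and makes the following replacements.

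- **Planning.** CH center the value functions, introduce a gain for each stage, and telescope separately along two trajectories (their Proposition 8 and Lemma 4). We telescope a single value difference, which needs no centering or gains.
- **Cumulative widths.** CH pass from frozen to running design matrices, then apply the matrix determinant lemma and the elliptical potential lemma (their Lemmas 5, 7, and 8). We need none of the three, because the squared frozen widths of an epoch add up to a trace.
- **Concentration.** CH use a sphere-covering argument for states and an imported self-normalized inequality for rewards (their Lemmas 1 and 2). One Gaussian integral gives both.
- **Regression.** CH analyze the two regressions separately, each with its own regularization, Cauchy–Schwarz, and trace estimates (their Propositions 4 and 5). One matrix identity replaces these estimates.

### 1.1. Related Work

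**Performative decision making.** Performative prediction originates with Perdomo et al. (2020), and its stateful version with Brown et al. (2022). The model, algorithm, and theorem below are due to CH, as is the comparison of a Bellman backup with its envelope through recovery witnesses. Theirs is the only earlier proof of the theorem that we know.

**Optimism and lazy updates.** Telescoping optimistic values within epochs goes back at least to Jaksch et al. (2010), and determinant doubling to Abbasi-Yadkori et al. (2011). Hosseini et al. (2026) combine doubling with remaining-horizon planning under known dynamics. Comparisons between a whole batch of squared widths and a log-determinant increment appear in Kakade et al. (2020) and Zanette and Wainwright (2022). We apply this idea to doubling epochs in a form that recovers CH's constant.

**Confidence sets.** The Gaussian integral is the method of mixtures (de la Peña et al. 2004, Abbasi-Yadkori et al. 2011). Hsu et al. (2012) use the same device for norms of sub-Gaussian vectors. Our ridge estimate is a matrix form of the projection bound of Zanette et al. (2020, Lemma 8), with the regularizer treated as additional data.

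**Value truncation.** The two Lipschitz envelopes are classical (McShane 1934). Planning with the lower one, as in Corollary 1, is a metric analogue of span truncation (Fruit et al. 2018, Hong et al. 2024).

### 1.2. Paper Organization and Notation

**Paper Organization.** Section 2 gives the model, Section 3 the confidence sets and epochs, and Section 4 the algorithm and theorem. Section 5 concludes. The planning argument appears in the text, and the other proofs are in Appendices A–C.

**Notation.** An unmarked norm is Euclidean, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|v\|_\Lambda^2=v^\top\Lambda v$. For $u>0$, put $\kappa(u):=u/\log(1+u)$. By concavity of the logarithm, $\kappa$ is increasing and at least one.

## 2. Model and Online Decision Problem

### 2.1. Latent Dynamics and Observations

In period $t$, the population $d_t$ has latent state $x_t=\mathbb E_{Z\sim d_t}[\psi(Z)]\in\mathbb R^m$. An action $a_t$ from a compact set $\mathcal A$ earns mean reward $r_\star(x_t,a_t)$ and leads to $x_{t+1}=T_\star(x_t,a_t)$, where

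$$r_\star(x,a)=\theta_\star^\top\Psi(x,a),\qquad T_\star(x,a)=W_\star\Phi(x,a).$$

The maps $\psi,\Psi,\Phi$ are known. The parameters $\theta_\star\in\mathbb R^p$ and $W_\star\in\mathbb R^{m\times q}$ are not.

Before acting, the decision maker sees the average $\hat x_t$ of $\psi$ over $n$ fresh independent draws from $d_t$. After acting, it sees a reward average $\bar Y_t=r_\star(x_t,a_t)+\zeta_t$ from a separate batch. A final state batch gives $\hat x_{H+1}$. As in CH, a compact domain $\mathcal X$ contains every $x_t$ and $\hat x_t$.

**ASSUMPTION 1 (Invariance, boundedness, and Lipschitzness).** *We have $T_\star(\mathcal X\times\mathcal A)\subseteq\mathcal X$ and, for positive constants,*

$$\|\psi\|\le B_\psi,\quad \|\Psi\|\le B_\Psi,\quad \|\Phi\|\le B_\Phi,\quad \|\theta_\star\|\le S_\theta,\quad \|W_\star\|_{\mathrm{op}}\le S_W.$$

*For each $a$, the maps $\Psi(\cdot,a)$ and $\Phi(\cdot,a)$ are Lipschitz on $\mathcal X$ with constants $L_\Psi$ and $L_\Phi$.*

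**ASSUMPTION 2 (Reward fluctuation).** *Let $\mathcal F_{t,0}$ be the history up to and including the choice of $a_t$. For some $\sigma_R>0$ and all real $s$,*

$$\mathbb E[e^{s\zeta_t}\mid\mathcal F_{t,0}]\le e^{s^2\sigma_R^2/(2n)}.$$

### 2.2. Benchmark and Regret

Let $V_1^\star(x_1)$ be the largest total mean reward over $H$ periods among trajectories of the true dynamics from $x_1$. The regret is

$$\mathrm{Reg}(H):=V_1^\star(x_1)-\sum_{t=1}^H r_\star(x_t,a_t).$$

## 3. Confidence Sets and Lazy Epochs

Fix finite nets $\mathcal X_\eta\subseteq\mathcal X$, $\mathcal A_\eta\subseteq\mathcal A$, and $\mathcal R_\eta\subseteq[-S_\theta B_\Psi,S_\theta B_\Psi]$, with resolutions $\eta_x,\eta_a,\eta_\rho$. Let $\Pi$ be nearest-point projection onto $\mathcal X_\eta$, and write

$$\Delta_\eta:=2\eta_x+\eta_a+\eta_\rho,\qquad \bar x_t:=\Pi\hat x_t,\qquad \Psi_t:=\Psi(\bar x_t,a_t),\qquad \Phi_t:=\Phi(\bar x_t,a_t).$$

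### 3.1. Ridge Estimates and the Good Event

The design matrices and estimates are

$$\begin{aligned}
\Lambda_t^R&:=\lambda_RI_p+\sum_{s<t}\Psi_s\Psi_s^\top,&\hat\theta_t&:=(\Lambda_t^R)^{-1}\sum_{s<t}\Psi_s\bar Y_s,\\
\Lambda_t^T&:=\lambda_TI_q+\sum_{s<t}\Phi_s\Phi_s^\top,&\hat W_t&:=\Big(\sum_{s<t}\bar x_{s+1}\Phi_s^\top\Big)(\Lambda_t^T)^{-1},
\end{aligned}$$

with $\lambda_R,\lambda_T>0$. Given $\delta_x,\delta_R\in(0,1)$, the state radius is

$$\beta^x:=c_xB_\psi\sqrt{\frac{m+\log((H+1)/\delta_x)}{n}}.$$

CH take $c_x$ to be a sufficiently large universal constant. Here any $c_x\ge2$ is allowed.

Suppose $\|\hat x_t-x_t\|\le\beta^x$ for all $t\le H+1$. Then $\|\bar x_t-x_t\|\le\beta^x+\eta_x$, so Assumption 1 and the identity $x_{t+1}=W_\star\Phi(x_t,a_t)$ give

$$\begin{aligned}
|r_\star(x_t,a_t)-\theta_\star^\top\Psi_t|&\le e_R:=S_\theta L_\Psi(\beta^x+\eta_x),\\
\|\bar x_{t+1}-W_\star\Phi_t\|&\le e_T:=(1+S_WL_\Phi)(\beta^x+\eta_x).
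\end{aligned}\tag{1}$$

In this notation, CH's parameter radii are

$$\begin{aligned}
\beta_t^R&:=\sqrt{\lambda_R}\,S_\theta+e_R\sqrt{(t-1)p}+\frac{\sigma_R}{\sqrt n}\sqrt{\log\det(\Lambda_t^R/\lambda_R)+2\log(1/\delta_R)},\\
\beta_t^T&:=\sqrt{\lambda_Tm}\,S_W+e_T\sqrt{(t-1)q}.
\end{aligned}$$

Both are nondecreasing in $t$. Write $\bar\beta_H^R:=\beta_{H+1}^R$ and $\bar\beta_H^T:=\beta_{H+1}^T$. The *good event* $\mathcal E$ is the event that, for all $t\le H+1$,

$$\|\hat x_t-x_t\|\le\beta^x,\qquad \|\hat\theta_t-\theta_\star\|_{\Lambda_t^R}\le\beta_t^R,\qquad \|(\hat W_t-W_\star)(\Lambda_t^T)^{1/2}\|_F\le\beta_t^T.$$

**PROPOSITION 1 (Validity of the confidence sets).** *Under Assumptions 1 and 2, every policy satisfies $\mathbb P(\mathcal E)\ge1-\delta_x-\delta_R$.*

### 3.2. Lazy Epochs

The first epoch starts at $\tau_1=1$. Epoch $j+1$ starts at the first period $t\le H$ in which $\det\Lambda_t^R$ or $\det\Lambda_t^T$ is at least twice its value at $\tau_j$. Let $N_H$ be the number of epochs, put $\tau_{N_H+1}:=H+1$, and let $j(t)$ be the epoch of period $t$. The frozen widths are

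$$b_j^R(x,a):=\beta_{\tau_j}^R\|\Psi(x,a)\|_{(\Lambda_{\tau_j}^R)^{-1}},\qquad b_j^T(x,a):=\beta_{\tau_j}^T\|\Phi(x,a)\|_{(\Lambda_{\tau_j}^T)^{-1}}.$$

Set $\kappa_R:=\kappa(B_\Psi^2/\lambda_R)$, $\kappa_T:=\kappa(B_\Phi^2/\lambda_T)$, and $\gamma_i(H):=\log\det(\Lambda_{H+1}^i/\lambda_i)$ for $i\in\{R,T\}$.

**LEMMA 1 (Cumulative frozen widths).** *On every trajectory, for $i\in\{R,T\}$,*

$$\sum_{t=1}^Hb_{j(t)}^i(\bar x_t,a_t)\le\bar\beta_H^i\sqrt{2H\kappa_i\gamma_i(H)}.$$

## 4. Recoverable-Core Optimism

### 4.1. The Finite-Grid Algorithm

In epoch $j$, the raw set $\mathfrak E_j(x)$ at a grid state $x$ consists of the triples $(a,\rho,z)\in\mathcal A_\eta\times\mathcal R_\eta\times\mathcal X_\eta$ with

$$|\rho-\hat\theta_{\tau_j}^\top\Psi(x,a)|\le b_j^R(x,a)+\eta_\rho,\qquad \|z-\hat W_{\tau_j}\Phi(x,a)\|\le b_j^T(x,a)+\eta_x.\tag{2}$$

The algorithm is given recovery constants $L_r\ge0$ and $\alpha\in[0,1)$, and slacks $\varepsilon_R,\varepsilon_T\ge0$. Put

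$$L:=\frac{L_r}{1-\alpha},\qquad B_{\mathrm{lat}}:=L\,\mathrm{diam}(\mathcal X),\qquad \varepsilon:=\varepsilon_R+L\varepsilon_T.$$

Our $L$ is CH's $L_{\mathrm{lat}}$.

**DEFINITION 1 (Recoverability).** A subcorrespondence $\mathfrak K\subseteq\mathfrak E_j$ is *recoverable* if, for all grid states $x,y$, each $(a,\rho,z)\in\mathfrak K(y)$ has a *witness* $(a',\rho',z')\in\mathfrak K(x)$ with

$$\rho-\rho'\le L_r\|x-y\|+\varepsilon_R,\qquad \|z-z'\|\le\alpha\|x-y\|+\varepsilon_T.$$

The *core* $\mathfrak K_j$ is obtained from the finite correspondence $\mathfrak E_j$ by repeatedly deleting triples that lack a witness at some state. What remains is recoverable. It also contains every recoverable $\mathfrak K\subseteq\mathfrak E_j$, since the first triple of $\mathfrak K$ to be deleted would still have had all its witnesses.

Starting from $V_{H+1}^j\equiv0$, Recoverable-Core Latent UCB computes, for $h=H,\dots,\tau_j$ and $x\in\mathcal X_\eta$,

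$$Q_h^j(x):=\max_{(a,\rho,z)\in\mathfrak K_j(x)}\{\rho+V_{h+1}^j(z)\},\qquad V_h^j(x):=\max_{y\in\mathcal X_\eta}\{Q_h^j(y)-L\|x-y\|\}.\tag{3}$$

In period $t$, it picks a triple $(a_t,\rho_t,z_t)$ attaining $Q_t^{j(t)}(\bar x_t)$ and plays $a_t$. If the core is empty, it plays any fixed action. The next assumption rules this out on $\mathcal E$.

**ASSUMPTION 3 (Grid approximation).** *There are constants $c_R,c_T,C_{\mathrm{app}}$, independent of $H$, such that $\varepsilon_R\le c_R\Delta_\eta$, $\varepsilon_T\le c_T\Delta_\eta$, and the following holds on $\mathcal E$. Each epoch $j$ has a recoverable $\mathfrak K_{\star,j}\subseteq\mathfrak E_j$ such that, for every $(x,a)\in\mathcal X\times\mathcal A$, some $(a^\circ,\rho^\circ,z^\circ)\in\mathfrak K_{\star,j}(\Pi x)$ satisfies*

$$\rho^\circ\ge r_\star(x,a)-C_{\mathrm{app}}\Delta_\eta,\qquad \|z^\circ-\Pi T_\star(x,a)\|\le C_{\mathrm{app}}\Delta_\eta.$$

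All our assumptions are among the hypotheses of CH's Theorem 1. Assumption 1 is contained in their Assumptions 1–3, Assumption 2 is their Assumption 4, and Assumption 3 is their Assumption 8. Their Assumption 6, on recovery of the continuous dynamics, is not needed in addition.

### 4.2. Regret as Forecast Error

The pair $(\rho_t,z_t)$ is the planner's forecast of the current reward and the next observed state.

**PROPOSITION 2 (Regret is bounded by forecast error).** *Under Assumptions 1 and 3, on $\mathcal E$,*

$$\mathrm{Reg}(H)\le2B_{\mathrm{lat}}N_H+\sum_{t=1}^H\Big[\rho_t-r_\star(x_t,a_t)+L\|z_t-\bar x_{t+1}\|\Big]+H\big[\varepsilon+(1+L)C_{\mathrm{app}}\Delta_\eta\big].$$

*Proof.* Fix an epoch $j$ and omit the superscript. Each $V_h$ is $L$-Lipschitz, being zero or a maximum of $L$-Lipschitz functions. Take $(a,\rho,z)\in\mathfrak K_j(y)$ and its witness $(a',\rho',z')$ at $x$. Since $L_r+\alpha L=L$,

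$$\rho+V_{h+1}(z)-L\|x-y\|\le\rho'+V_{h+1}(z')+\varepsilon\le Q_h(x)+\varepsilon.\tag{4}$$

Maximizing over the triple and $y$ gives $V_h\le Q_h+\varepsilon$. Taking $y=x$ in (3) gives $V_h\ge Q_h$.

Let $(x_t^\star,a_t^\star)$ be any true trajectory from $x_1$, and put $y_t:=\Pi x_t^\star$. For $t$ in the epoch, let $(a^\circ,\rho^\circ,z^\circ)\in\mathfrak K_{\star,j}(y_t)\subseteq\mathfrak K_j(y_t)$ be the triple that Assumption 3 assigns to $(x_t^\star,a_t^\star)$. Then

$$V_t(y_t)\ge\rho^\circ+V_{t+1}(z^\circ)\ge r_\star(x_t^\star,a_t^\star)+V_{t+1}(y_{t+1})-(1+L)C_{\mathrm{app}}\Delta_\eta,\tag{5}$$

$$V_t(\bar x_t)\le\rho_t+V_{t+1}(z_t)+\varepsilon\le\rho_t+V_{t+1}(\bar x_{t+1})+L\|z_t-\bar x_{t+1}\|+\varepsilon.\tag{6}$$

Define $G_t:=V_t(y_t)-V_t(\bar x_t)$ for $\tau_j\le t\le\tau_{j+1}$. Subtracting (6) from (5) yields

$$r_\star(x_t^\star,a_t^\star)\le G_t-G_{t+1}+\rho_t+L\|z_t-\bar x_{t+1}\|+\varepsilon+(1+L)C_{\mathrm{app}}\Delta_\eta.$$

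Lipschitzness gives $|G_t|\le B_{\mathrm{lat}}$, so the terms $G_t-G_{t+1}$ sum to at most $2B_{\mathrm{lat}}$ over the epoch. Subtract $r_\star(x_t,a_t)$, sum over all periods, and take the supremum over comparison trajectories. □

### 4.3. Regret Bound

**THEOREM 1 (Regret of Recoverable-Core Latent UCB; CH, Theorem 1).** *Suppose Assumptions 1–3 hold and $\delta_x+\delta_R\le\delta$. With probability at least $1-\delta$,*

$$\begin{aligned}
\mathrm{Reg}(H)\le{}&2B_{\mathrm{lat}}\left(1+\frac{\gamma_R(H)}{\log2}+\frac{\gamma_T(H)}{\log2}\right)+2\bar\beta_H^R\sqrt{2H\kappa_R\gamma_R(H)}\\
&+2L\bar\beta_H^T\sqrt{2H\kappa_T\gamma_T(H)}+C_xH\beta^x+C_{\mathrm{grid}}H\Delta_\eta,
\end{aligned}$$

*where the constants*

$$C_x:=S_\theta L_\Psi+L(1+S_WL_\Phi),\qquad C_{\mathrm{grid}}:=C_x+(1+L)(1+C_{\mathrm{app}})+c_R+Lc_T$$

*do not depend on $H$. In addition,*

$$\gamma_R(H)\le p\log\left(1+\frac{HB_\Psi^2}{\lambda_Rp}\right),\qquad \gamma_T(H)\le q\log\left(1+\frac{HB_\Phi^2}{\lambda_Tq}\right).$$

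Recoverability of the core enters only through (4). Applying that inequality to the benchmark's triple instead gives a planner that needs no pruning.

**COROLLARY 1 (Planning without the core).** *Theorem 1 remains true if, in (3), $\mathfrak K_j$ is replaced by $\mathfrak E_j$ and the envelope is replaced by*

$$V_h^j(x):=\min_{y\in\mathcal X_\eta}\{Q_h^j(y)+L\|x-y\|\}.$$

## 5. Conclusion

Within an epoch, the regret of Recoverable-Core Latent UCB is bounded by its forecast error, a grid cost, and the change in one bounded value difference. The forecast error is controlled by a ridge identity and a trace. These facts give the full theorem of CH, and they show that its guarantee does not require computing the recoverable core.

## Appendix A: Confidence Sets

We use two classical facts. If $|X|\le b$, then $\mathbb E e^{X-\mathbb EX}\le e^{b^2/2}$ (Hoeffding 1963). A nonnegative supermartingale started at one ever reaches $1/\delta$ with probability at most $\delta$ (Ville 1939).

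**LEMMA 2 (Gaussian mixture).** *Let $(\mathcal G_s)$ be a filtration. Suppose $\xi_s\in\mathbb R^d$ is $\mathcal G_s$-measurable, $A_s$ is a $\mathcal G_{s-1}$-measurable positive semidefinite matrix, and*

$$\mathbb E[e^{v^\top\xi_s}\mid\mathcal G_{s-1}]\le e^{v^\top A_sv/2}\qquad\text{for all }v\in\mathbb R^d.$$

*For $\lambda>0$, put $S_t=\sum_{s<t}\xi_s$ and $\Lambda_t=\lambda I+\sum_{s<t}A_s$. With probability at least $1-\delta$, for all $t$,*

$$\|S_t\|_{\Lambda_t^{-1}}^2\le\log\det(\Lambda_t/\lambda)+2\log(1/\delta).$$

*Proof.* For each $v$, the process $\exp(v^\top S_t-\frac12v^\top(\Lambda_t-\lambda I)v)$ is a nonnegative supermartingale started at one. So is its average over $v\sim N(0,\lambda^{-1}I)$. Completing the square shows that this average equals $\det(\Lambda_t/\lambda)^{-1/2}\exp(\frac12\|S_t\|_{\Lambda_t^{-1}}^2)$. Apply Ville's inequality. □

*Proof of Proposition 1.*

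**Concentration.** Condition on the history before state batch $t$. By Hoeffding's lemma and independence, $\xi:=\sqrt n(\hat x_t-x_t)/B_\psi$ satisfies $\mathbb Ee^{v^\top\xi}\le e^{\|v\|^2/2}$. Apply Lemma 2 with this single increment, $A=I_m$, and $\lambda=1$. Except with probability $\delta_x/(H+1)$,

$$\tfrac12\|\xi\|^2\le m\log2+2\log((H+1)/\delta_x),$$

which implies $\|\hat x_t-x_t\|\le\beta^x$ because $c_x\ge2$.

Next apply Lemma 2 with $\xi_s=\sqrt n\,\zeta_s\Psi_s/\sigma_R$, $A_s=\Psi_s\Psi_s^\top$, $\mathcal G_{s-1}=\mathcal F_{s,0}$, and $\lambda=\lambda_R$. Except with probability $\delta_R$, the norm $\|\sum_{s<t}\zeta_s\Psi_s\|_{(\Lambda_t^R)^{-1}}$ is at most the last term of $\beta_t^R$ for all $t$.

By a union bound, all these estimates hold with probability at least $1-\delta_x-\delta_R$. We work on that event, where (1) also holds.

**Ridge identity.** Arrange the first $t-1$ features and responses of either regression as the columns of $F$ and $Y$. Then $Y=MF+D+\Xi$, where $M$ is the true parameter, $D$ contains the residuals bounded in (1), and $\Xi$ is the noise. For rewards, $M=\theta_\star^\top$ and $\Xi=(\zeta_s)_{s<t}$. For transitions, $M=W_\star$ and $\Xi=0$.

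With $\Lambda=\lambda I+FF^\top$, the estimate $\hat M=YF^\top\Lambda^{-1}$ satisfies

$$(\hat M-M)\Lambda^{1/2}=\begin{bmatrix}-\sqrt\lambda M& D\end{bmatrix}U+\Xi F^\top\Lambda^{-1/2},\qquad U:=\begin{bmatrix}\sqrt\lambda I\\ F^\top\end{bmatrix}\Lambda^{-1/2}.$$

Since $U^\top U=I$, right multiplication by $U$ does not increase the Frobenius norm. Hence

$$\|(\hat M-M)\Lambda^{1/2}\|_F\le\sqrt\lambda\,\|M\|_F+\|D\|_F+\|\Xi F^\top\Lambda^{-1/2}\|_F.$$

For rewards, the three terms are at most $\sqrt{\lambda_R}S_\theta$, $e_R\sqrt{t-1}$, and the last term of $\beta_t^R$. For transitions, they are at most $\sqrt{\lambda_Tm}\,S_W$, $e_T\sqrt{t-1}$, and zero. The totals are at most $\beta_t^R$ and $\beta_t^T$, so $\mathcal E$ holds. □

## Appendix B: Cumulative Widths

*Proof of Lemma 1.* We treat rewards and omit the index $R$. For transitions, replace $\Psi$ by $\Phi$. Put $u:=B_\Psi^2/\lambda$ and $w_t:=\Lambda_{\tau_{j(t)}}^{-1/2}\Psi_t$, so that $\|w_t\|^2\le u$. For epoch $j$, define

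$$\Gamma:=\sum_{\tau_j\le t<\tau_{j+1}}w_tw_t^\top,\qquad\text{so that}\qquad \det(I+\Gamma)=\frac{\det\Lambda_{\tau_{j+1}}}{\det\Lambda_{\tau_j}}.$$

Let $\Gamma'$ be the same sum without its last term. The determinant has not doubled by period $\tau_{j+1}-1$, so $\det(I+\Gamma')<2$. As $\Gamma'$ is positive semidefinite, this forces $\|\Gamma'\|_{\mathrm{op}}<1$. Every eigenvalue $\mu$ of $\Gamma$ therefore lies in $[0,1+u]$ and satisfies $\mu\le\kappa(1+u)\log(1+\mu)$. Summing over eigenvalues gives

$$\sum_{\tau_j\le t<\tau_{j+1}}\|w_t\|^2=\operatorname{tr}\Gamma\le\kappa(1+u)\log\frac{\det\Lambda_{\tau_{j+1}}}{\det\Lambda_{\tau_j}}.$$

Moreover, $\kappa(1+u)\le2\kappa(u)$. For $u\ge1$, this follows from $1+u\le2u$ and $\log(2+u)\ge\log(1+u)$. For $u<1$, it follows from $\kappa(1+u)\le2/\log3<2$.

Summing over epochs gives $\sum_t\|w_t\|^2\le2\kappa(u)\gamma(H)$. Since $b_{j(t)}(\bar x_t,a_t)\le\bar\beta_H\|w_t\|$, Cauchy–Schwarz finishes the proof. □

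## Appendix C: Regret Proofs

*Proof of Theorem 1.* By Proposition 1, it suffices to work on $\mathcal E$.

**Forecast errors.** Fix $t$, let $j=j(t)$, and abbreviate $b^i:=b_j^i(\bar x_t,a_t)$. The definition of $\mathcal E$ and Cauchy–Schwarz give

$$|(\hat\theta_{\tau_j}-\theta_\star)^\top\Psi_t|\le b^R,\qquad \|(\hat W_{\tau_j}-W_\star)\Phi_t\|\le b^T.$$

The chosen triple lies in $\mathfrak E_j(\bar x_t)$, so (1), (2), and the triangle inequality yield

$$\rho_t-r_\star(x_t,a_t)\le2b^R+\eta_\rho+e_R,\qquad \|z_t-\bar x_{t+1}\|\le2b^T+\eta_x+e_T.$$

Insert these bounds in Proposition 2. Lemma 1 turns the widths into the two square-root terms of the theorem. Because $e_R+Le_T=C_x(\beta^x+\eta_x)$, the remaining cost per period is

$$C_x(\beta^x+\eta_x)+\eta_\rho+L\eta_x+\varepsilon+(1+L)C_{\mathrm{app}}\Delta_\eta\le C_x\beta^x+C_{\mathrm{grid}}\Delta_\eta.$$

**Epochs and determinants.** Neither determinant decreases, and every epoch except possibly the last at least doubles one of them. Thus $(N_H-1)\log2\le\gamma_R(H)+\gamma_T(H)$, which gives the first term. Finally, the arithmetic–geometric mean inequality for eigenvalues gives

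$$\det(\Lambda_{H+1}^R/\lambda_R)\le\left(\frac{\operatorname{tr}\Lambda_{H+1}^R}{\lambda_Rp}\right)^p\le\left(1+\frac{HB_\Psi^2}{\lambda_Rp}\right)^p,$$

and likewise for $\Lambda_{H+1}^T$. □

*Proof of Corollary 1.* The new $V_h$ is $L$-Lipschitz and at most $Q_h$, so (6) holds without $\varepsilon$. The benchmark's triple $(a^\circ,\rho^\circ,z^\circ)$ has a witness in $\mathfrak K_{\star,j}(x)\subseteq\mathfrak E_j(x)$ at every grid state $x$. The computation in (4) therefore gives

$$\rho^\circ+V_{t+1}(z^\circ)\le\min_{x\in\mathcal X_\eta}\{Q_t(x)+L\|x-y_t\|\}+\varepsilon=V_t(y_t)+\varepsilon.$$

Thus (5) holds with an additional loss of $\varepsilon$. The difference of (5) and (6) is unchanged, and Proposition 2 follows as before. The rest of the proof of Theorem 1 uses the planner only through $(a_t,\rho_t,z_t)\in\mathfrak E_{j(t)}(\bar x_t)$, which still holds. □
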